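# Event-Triggered Distributed Nonconvex Optimization With Second-Order Guarantees From Every Initial State

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of an average of nonconvex local costs over a connected undirected network. The local costs are twice continuously differentiable with Lipschitz gradients, and their average is bounded below. The event-triggered proportional–integral algorithm of Xu et al. guarantees first-order stationarity, which does not exclude saddle points or maxima. We add a locally generated random probing input and leave the triggering law and the message format unchanged. Under a gain condition weaker than theirs, and from every admissible initial state, almost surely there is no Zeno behavior, the agents reach consensus, and every limit point is second-order stationary. We assume neither isolated stationary points, nor a Łojasiewicz inequality, nor convergence of the trajectory. Convergence is almost surely exponential under the Polyak–Łojasiewicz condition. It is also exponential, to a local minimizer, for every coercive global cost with nondegenerate stationary points. Without probing, our gain condition is necessary and sufficient for the first-order guarantee on vertex-transitive graphs.**

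***Index Terms*—Distributed nonconvex optimization, event-triggered communication, exponential convergence, saddle points, second-order stationarity.**

## I. Introduction

Proportional–integral (PI) feedback lets a network of continuous-time agents minimize a sum of private costs [1], [2]. With event-triggered communication, an agent transmits only when its last message has become too inaccurate. Strongly convex problems were treated in this way in [2] and [3], and discrete-time methods for nonconvex problems appear in [4], [5], and [6]. The work closest to ours is that of Xu et al. [7]. They proved that an event-triggered PI algorithm drives the consensus error and the gradient to zero for smooth nonconvex costs, and does so exponentially under the Polyak–Łojasiewicz (P–Ł) condition. These nonconvex guarantees are of first order, so they allow convergence to a saddle point.

Second-order guarantees are known for methods that communicate at every iteration. Following Lee et al. [8], Hong et al. [9] and Daneshmand et al. [10] used stable manifolds to exclude convergence to a strict saddle from almost every initialization. Swenson et al. [12] extended the argument of Pemantle [11] to distributed stochastic gradient descent with diminishing steps and regular saddles. Perturbed methods reach approximate second-order stationary points in finite time with high probability; see [13] for the centralized case and [14], [15], and [16] for networks.

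Two obstacles arise in the present setting. First, triggering times can depend discontinuously on the state, so the stable manifold theorem does not apply to the closed loop. Second, even a bounded gradient trajectory of a smooth function need not converge [17]. Excluding convergence to a saddle therefore does not exclude returning to one infinitely often. Our contributions, under the assumptions of Section II, are the following.

1) We add a probing input to the algorithm of [7] and prove that, from every admissible initial state, almost surely all limit points are second-order stationary (Theorem 1). If the local Hessians are uniformly continuous, the guarantee also covers unbounded trajectories.
2) We show that probing preserves exponential convergence under the P–Ł condition, almost surely. We also obtain exponential convergence to a local minimizer for coercive costs that satisfy a P–Ł inequality only near their second-order stationary points (Theorem 2).
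3) These results hold whenever $\alpha\lambda_2>L_f$ and $\beta^2\lambda_2>L_f^2$, where $\alpha,\beta$ are the gains, $\lambda_2$ is the algebraic connectivity, and $L_f$ is the smoothness constant. This range strictly contains that of [7]. Without probing, it is exact on vertex-transitive graphs (Proposition 1).

We know of no earlier second-order guarantee for event-triggered distributed optimization. Compared with [9], [10], and [12], Theorem 1 controls every limit point, whether or not the trajectory converges. Compared with [14], [15], and [16], it gives exact stationarity with no parameter tuned to a target accuracy, but it gives no finite-time bound on escape from a saddle.

Several ingredients have earlier origins. Our small probes play the role of the noise in [11], and their analysis adapts the two-trajectory comparison of [13]. The normalization of our large probes is borrowed from AdaGrad [20]. Our Lyapunov function realizes a Zames–Falb multiplier [19] through a Moreau envelope. A dissipativity analysis of a related algorithm with nonconvex local costs is given in [18]. The main new device is a rare probe whose probability is the distance just traveled and whose size is of the order of the square root of that distance.

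Section II states the problem, Section III gives the results, Section IV contains two examples, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ denotes the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ the inner product, and $\lambda_{\min}$ the least eigenvalue. The indicator of an event is $1\{\cdot\}$, and "a.s." means almost surely.

## II. Problem Formulation and Motivation

There are $n\ge2$ agents on a weighted undirected graph $\mathcal G$. Its Laplacian $L$ has second smallest eigenvalue $\lambda_2$. Agent $i$ knows $f_i:\mathbb R^p\to\mathbb R$, and the common problem is

$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

*Assumption 1:* $\mathcal G$ is connected.

*Assumption 2:* Each $f_i$ is of class $C^2$ with an $L_f$-Lipschitz gradient, and $f^\star=\inf f>-\infty$.

*Remark 1:* These are the hypotheses of [7, Th. 1], except that the infimum need not be attained.

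A point $x$ is *second-order stationary* if $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. Every stationary point of $f$, including every maximizer, gives an equilibrium of the algorithm in [7]. A second-order guarantee for all initial states therefore requires a change in the algorithm.

## III. Main Results

Let $\hat x_j(t)$ be the last state broadcast by agent $j$. Consider

$$\dot x_i=-\alpha\sum_{j=1}^nL_{ij}\hat x_j-\beta v_i-\nabla f_i(x_i)+d_i,\qquad \dot v_i=\beta\sum_{j=1}^nL_{ij}\hat x_j,\tag{2}$$

with $\alpha,\beta>0$. An initial state is *admissible* if $\sum_iv_i(0)=0$. Agent $i$ broadcasts at $t_1^i=0$ and then at

$$t_{k+1}^i=\inf\{t>t_k^i:\|x_i(t)-x_i(t_k^i)\|\ge a_ie^{-b_it}\},\tag{3}$$

where $a_i,b_i>0$. For $d_i\equiv0$, this is the algorithm of [7].

To define the probing input $d_i$, fix any $a_0>0$ and $0<b_0\le\min_{i\ge1}b_i$. Put $s_{i,0}=0$ and

$$s_{i,m}=\min\Big\{1,\int_{m-1}^m\|\dot x_i\|\,dt\Big\}\ \ (m\ge1),\qquad S_{i,m}=1+\sum_{l=0}^ms_{i,l}^2,\qquad r_{i,m}=\sqrt{\frac{s_{i,m}}{S_{i,m}}}.\tag{4}$$

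At each integer time $m\ge0$, agent $i$ draws a standard Gaussian vector $\xi_{i,m}\in\mathbb R^p$ and a uniform variable $U_{i,m}\in[0,1]$. All draws are independent. With $\chi_{i,m}=1\{U_{i,m}<s_{i,m}\}$, it applies

$$d_i(t)=\big(a_0e^{-b_0m}+\chi_{i,m}r_{i,m}\big)\xi_{i,m},\qquad t\in[m,m+1).\tag{5}$$

We call the first term the *small probe*, and say that a *large probe* occurs if $\chi_{i,m}=1$. The input uses only the agent's own motion, and nothing about it is transmitted. Write $\bar x=\frac1n\sum_ix_i$.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let

$$\alpha\lambda_2>L_f,\qquad\beta^2\lambda_2>L_f^2.\tag{6}$$

For every admissible initial state, algorithm (2)–(5) has the following properties.

1) The solution exists for all $t\ge0$, and there is no Zeno behavior.

2) The error $G(t)=\frac1n\sum_i\|x_i(t)-\bar x(t)\|^2+\|\nabla f(\bar x(t))\|^2$ satisfies

$$\lim_{t\to\infty}G(t)=0\ \text{ a.s.},\qquad \frac1T\int_0^T\mathbb E\,G(t)\,dt=O(1/T).\tag{7}$$

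3) Almost surely, every limit point of $\bar x(t)$ is second-order stationary. If $f$ is coercive, or if all $\nabla^2f_i$ are uniformly continuous, then also

$$\liminf_{t\to\infty}\lambda_{\min}\big(\nabla^2f(\bar x(t))\big)\ge0\quad\text{a.s.}\tag{8}$$

*Proof:* See Appendix B. ■

*Remark 2:* The gain conditions of [7, Th. 1] imply $\alpha\lambda_2>4L_f^2+1$ and $\beta>\max\{4L_f^2,1/\lambda_2\}$. Hence they imply $\alpha\lambda_2>4L_f$ and $\beta^2\lambda_2>4L_f^2$. They also bound $\alpha$ from above, which (6) does not.

For exponential convergence we need one more assumption.

*Assumption 3:* One of the following holds.

a) For some $\nu>0$ and all $x$, $\ 2\nu(f(x)-f^\star)\le\|\nabla f(x)\|^2$.

b) The function $f$ is coercive, and each second-order stationary point $x'$ has a constant $\nu>0$ and a neighborhood on which $0\le2\nu(f(x)-f(x'))\le\|\nabla f(x)\|^2$.

*Remark 3:* Case a) is the P–Ł condition used in [7, Th. 2]. Case b) places no restriction on strict saddles. It holds for every coercive $f$ with nondegenerate stationary points, since $f$ is then strongly convex near each $x'$.

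**Theorem 2:** Let Assumptions 1–3 and (6) hold. For every admissible initial state, a.s. only finitely many large probes occur, and there is a point $x_\infty$ such that

$$\max_i\|x_i(t)-x_\infty\|=O(e^{-\mu't})\qquad\text{for every }\mu'<\min\{\mu,b_0\}.\tag{9}$$

This point is a global minimizer in case a) and a local minimizer in case b). The rate $\mu>0$ depends only on $\mathcal G,L_f,\alpha,\beta$, and $\nu$, where in case b) $\nu$ is taken at $x_\infty$. If $b_0=b_1=\dots=b_n<\mu$, each agent broadcasts $O(T)$ times in $[0,T]$. The implied constants are random.

*Proof:* See Appendix C. ■

The last result concerns the algorithm of [7] itself.

**Proposition 1:** Let Assumption 1 hold, let $d_i\equiv0$, and fix any $a_i,b_i>0$. If (6) holds, then $G(t)\to0$ for all costs satisfying Assumption 2 and all admissible initial states. This conclusion fails for some dimension, costs, and initial state in each of the following cases:

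1) $\alpha\lambda_2\le L_f$;
2) $\mathcal G$ is vertex-transitive as a weighted graph and $\beta^2\lambda_2\le L_f^2$.

*Proof:* See Appendix D. ■

## IV. Examples

Both examples are verified analytically.

*Example 1 (global convergence without the P–Ł condition):* Let $f_i(x)=\frac12x^TM_ix-\sqrt{1+\|x\|^2}$ with symmetric $M_i$. Suppose that their average $M$ has eigenvalues $0<\rho_1<\rho_2\le\dots\le\rho_p$, with $\rho_1<1$. Then $f$ is coercive, and Assumption 2 holds with $L_f=1+\max_i\|M_i\|$.

The origin is stationary, with Hessian $M-I$. Every other stationary point is an eigenvector of $M$ with eigenvalue $\rho_j=(1+\|x\|^2)^{-1/2}$, and its Hessian is $M-\rho_jI+\rho_j^3xx^T$. Thus only the two points with $j=1$ are second-order stationary, and they are nondegenerate global minimizers. From $x_i(0)=v_i(0)=0$, the algorithm of [7] never moves. By Theorem 2, algorithm (2)–(5) a.s. converges exponentially to a global minimizer.

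*Example 2 (random initialization does not give (8)):* Let

$$f(y,z)=\varphi(y)+(1+2\cos y)(1-\cos z),$$

where $\varphi$ is smooth and bounded with bounded derivatives, and $\varphi(y)=1/y$ for $y\ge1$. The centralized gradient flow for $y\ge1$ is

$$\dot y=y^{-2}+2\sin y\,(1-\cos z),\qquad\dot z=-(1+2\cos y)\sin z.$$

Take $y(0)\in(2,3)$. While $0<z^2\le y^{-5}$, we have $|y^2\dot y-1|\le y^{-3}$, and so $\frac d{dy}\ln|\tan\frac z2|=-(1+2\cos y)y^2+O(1)$. Therefore

$$|\tan(z/2)|\le|\tan(z(0)/2)|\,e^{-y^3/3+Cy^2}$$

for an absolute constant $C$. For small $|z(0)|$, the condition $z^2\le y^{-5}$ thus persists, $y\to\infty$, and $z\to0$. At the times when $\cos y=-1$, the derivative $\partial_z^2f$ tends to $-1$. Hence gradient flow violates (8) on an open set of initial points. With $f_i=f$, Theorem 1 gives (8) from every admissible initial state.

## V. Conclusion

A local probing input upgrades the first-order guarantee of [7] to an almost sure second-order guarantee, for a larger set of gains and with exponential convergence retained under the P–Ł condition. Finite-time escape bounds and directed graphs are not covered here.

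## Appendix

### A. Proof Preparation

**1) Notation.** From now on, $x,v,d,\xi_m$, and $e=\hat x-x$ are stacked vectors. The matrices $L$ and $K=I-\frac1n\mathbf 1\mathbf 1^T$ act blockwise. Put $F(x)=\sum_if_i(x_i)$, $A=\alpha L$, and $B=\beta^2L$. The state $X=(x,v)$ stays in $\mathcal X=\mathbb R^{np}\times\operatorname{range}K$ and obeys

$$\dot X=\Phi(X)+\omega,\quad\Phi(X)=(-Ax-\beta v-\nabla F(x),\ \beta Lx),\quad\omega=(d-Ae,\ \beta Le).\tag{10}$$

Let $\zeta=\Phi(X)$, $u=(\|e\|^2+\|d\|^2)^{1/2}$, and $u_m=\sup_{[m,m+1)}u$. The letters $c,C$ denote positive deterministic constants, and $\Lambda$ denotes a finite random constant. All three may change between occurrences. Differential relations hold almost everywhere.

The block average of the first component of $\zeta$ is $-\frac1n\sum_i\nabla f_i(x_i)$. Together with (3), this gives

$$G\le C\|\zeta\|^2,\qquad\|\dot x\|\le\|\zeta\|+Cu,\qquad\|e(t)\|\le Ce^{-b_0t}.\tag{11}$$

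Let $\mathcal F_m$ be generated by the draws at times $l<m$. It determines the trajectory on $[0,m]$. We use two standard facts [21, Ch. 4] about events determined by the draws.

- **(P1)** If $\mathcal A_m\in\mathcal F_{m+1}$, then a.s. infinitely many $\mathcal A_m$ occur if and only if $\sum_m\mathbb P(\mathcal A_m\mid\mathcal F_m)=\infty$.
- **(P2)** If indicators $I_m$ converge a.s. to $I$, then $\mathbb E[I_m\mid\mathcal F_m]\to I$ a.s.

**2) A dissipation inequality.**

**Lemma 1:** Let Assumptions 1 and 2 and (6) hold. Along any solution of (10) with locally bounded measurable $e,d$, there are locally absolutely continuous $W(t)\in\mathbb R$, $D(t)\ge0$, and $x^\circ(t)\in\mathbb R^p$ such that

$$\|\zeta\|^2+\|x^\circ-\bar x\|^2\le CD,\qquad|\dot D|\le C(D+u^2),\tag{12}$$

$$cD\le W-nf(x^\circ)\le CD,\tag{13}$$

$$\dot W\le-cD+Cu^2.\tag{14}$$

The constants depend only on $\mathcal G,L_f,\alpha,\beta$, and $W(0)$ does not depend on $e$ or $d$.

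*Proof:* Choose $\ell$ with $L_f<\ell<\min\{\alpha\lambda_2,\beta\sqrt{\lambda_2}\}$. Use $\ell t$ as time, and divide $f_i,\alpha,\beta,d$ by $\ell$. We may then assume $L_f<1<\min\{\alpha\lambda_2,\beta^2\lambda_2\}$. Choose $\kappa,\tau\in(0,1)$ with

$$1<\kappa\beta^2\lambda_2\le\alpha\lambda_2,\qquad2\tau-\tau^2=\kappa.$$

*Filtered variables.* Define $z,\tilde e,\tilde d$ by

$$z+\tau\dot z=x,\qquad\tilde e+\tau\dot{\tilde e}=e,\qquad\tilde d+\tau\dot{\tilde d}=d,$$

with $z(0)=x(0)$ and $\tilde e(0)=\tilde d(0)=0$. Put $\tilde u^2=\|\tilde e\|^2+\|\tilde d\|^2$ and

$$\tilde v=v-\tau\beta L(z+\tilde e),\qquad g=-\dot z-A(z+\tilde e)-\beta\tilde v+\tilde d,\qquad w=\dot g.$$

Substitution in (10) gives

$$\dot{\tilde v}=\beta L(z+\tilde e),\qquad g+\tau w=\nabla F(x),\qquad\ddot z=-w-A\dot z-Bz+O(u+\tilde u).\tag{15}$$

Let $D=\|Kz\|^2+\|\dot z\|^2+\|w\|^2+\tilde u^2$, and let $x^\circ$ be the block average of $z+\dot z$. The two components of $\zeta$ are

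$$\dot z+A\tilde e-\tilde d-\tau\big(A\dot z+B(z+\tilde e)+w\big)\quad\text{and}\quad\beta L(z+\tau\dot z).$$

Also $\tau\|\dot w\|\le L_f\|\dot x\|+\|w\|$. These relations and (15) prove (12).

*An envelope.* The function $\Gamma(y)=F(y)-\langle g,y-z\rangle-\frac12\|y-z\|^2$ is strongly concave. Let $\Gamma^*$ be its maximum, attained at $y^*$. Then $y^*-\nabla F(y^*)=z-g$, and

$$\tfrac{1-L_f}2\|y-y^*\|^2\le\Gamma^*-\Gamma(y)\le\tfrac{1+L_f}2\|y-y^*\|^2.\tag{16}$$

Put $\Delta=x-y^*$ and $\Delta'=\nabla F(x)-\nabla F(y^*)$. Then $\Delta-\Delta'=\tau(\dot z-w)$ and $\|\Delta'\|\le L_f\|\Delta\|$. Hence $\|\Delta\|$ and $\|\dot z-w\|$ are within constant factors of each other. With $c_0=\frac{1-L_f}{1+L_f}$, we also get

$$2\langle\Delta,\Delta-\Delta'\rangle=\|\Delta-\Delta'\|^2+\|\Delta\|^2-\|\Delta'\|^2\ge(1+c_0)\|\Delta-\Delta'\|^2.$$

The envelope theorem and $y^*-z=\tau\dot z-\Delta$ now give

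$$\dot\Gamma^*=\langle g,\dot z\rangle+\langle y^*-z,\dot z-w\rangle\le\langle g,\dot z\rangle+\tfrac\tau2\big(\|\dot z\|^2-\|w\|^2-c_0\|\dot z-w\|^2\big).$$

The function $P=F(x)-\tau\langle g,\dot z\rangle=\Gamma(x)+\frac{\tau^2}2\|\dot z\|^2$ satisfies $\dot P=\langle g,\dot z\rangle+\tau^2\langle w,\ddot z\rangle$.

*The Lyapunov function.* Define

$$\begin{aligned}V={}&\tfrac2\tau\Gamma^*-\big(\tfrac2\tau-1\big)P+\tfrac12\langle Az,z\rangle+\beta\langle\tilde v,z\rangle\\&+\tfrac{2-\kappa}2\langle A\dot z,\dot z\rangle+\langle Az,Bz\rangle+\kappa\langle Bz,\dot z\rangle.\end{aligned}$$

By the definition of $g$,

$$\begin{aligned}\dot V\le{}&\langle Bz,z\rangle-\|w\|^2-c_0\|\dot z-w\|^2+2\langle A\dot z,Bz\rangle+\kappa\langle B\dot z,\dot z\rangle\\&+\langle(2-\kappa)A\dot z+\kappa Bz-\kappa w,\ \ddot z\rangle+C\sqrt D\,\tilde u.\end{aligned}$$

Inserting $\ddot z$ from (15) yields

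$$\begin{aligned}\dot V\le{}&-(1-\kappa)\|w+A\dot z\|^2-c_0\|\dot z-w\|^2\\&-\langle(A^2-\kappa B)\dot z,\dot z\rangle-\langle(\kappa B^2-B)z,z\rangle+C\sqrt D\,(u+\tilde u).\end{aligned}$$

The first two terms control $\dot z$ and $w$, because $(w+A\dot z)+(\dot z-w)=(I+A)\dot z$. The choice of $\kappa$ gives $A^2\succeq\kappa B$ and $\kappa B^2-B\succeq cK$. Thus

$$\dot V\le-cD+C(u^2+\tilde u^2).\tag{17}$$

Next put $y^\circ=\mathbf 1\otimes x^\circ$, so that $y^\circ-z=(I-K)\dot z-Kz$. Expanding $\Gamma(y^\circ)$ and using $K\tilde v=\tilde v$, we obtain

$$\begin{aligned}V-nf(x^\circ)={}&\Gamma^*-\Gamma(y^\circ)+\big(\tfrac2\tau-1\big)\big(\Gamma^*-\Gamma(x)\big)\\&+\tfrac{1-\kappa}2\|(I-K)\dot z\|^2+q(Kz,K\dot z)+O(\sqrt D\,\tilde u).\end{aligned}$$

Here $q$ is a quadratic form. On an eigenspace of $L$ where $A$ and $B$ have eigenvalues $a,b>0$, its matrix is

$$\frac12\begin{pmatrix}2ab-a-1&\kappa b-1\\\kappa b-1&(2-\kappa)a-\kappa\end{pmatrix}.$$

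Both diagonal entries in parentheses exceed $a-1\ge\kappa b-1>0$, so $q$ is positive definite. By (16) and the comparison of $\|\Delta\|$ with $\|\dot z-w\|$,

$$cD-C\tilde u^2\le V-nf(x^\circ)\le CD.$$

Finally, $\frac d{dt}\tilde u^2\le(u^2-\tilde u^2)/\tau$. In view of (17), $W=V+N\tilde u^2$ satisfies (13) and (14) for a large constant $N$. ■

**3) The dynamics near negative curvature.** Let $\mathcal H$ be the set of block diagonal matrices $H=\operatorname{diag}(H_1,\dots,H_n)$ with symmetric blocks, $\|H\|\le L_f$, and $\lambda_{\min}(\sum_iH_i)<0$. For $H\in\mathcal H$, define $J:\mathcal X\to\mathcal X$ by

$$J(x,v)=(-(A+H)x-\beta v,\ \beta Lx).$$

**Lemma 2:** Let Assumption 1 and (6) hold, and let $H\in\mathcal H$. There are an agent $i_*$, a unit vector $h\in\mathbb R^{np}$ supported in block $i_*$, a quadratic form $Q$ on $\mathcal X$, and constants $\gamma,\epsilon_0,C>0$ with the following properties. Write $\hat h=(h,0)$ and $\pi(x,v)=x_{i_*}$, and let $Y$ be an absolutely continuous curve in $\mathcal X$.

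a) If $\|\dot Y-JY\|\le\epsilon_0\|Y\|+\phi(t)$ with $\phi\ge0$, then

$$\tfrac d{dt}Q(Y)\ge2\gamma Q(Y)+\|Y\|^2-C\phi^2.$$

b) Let $Y_0\in\{\hat h,J\hat h\}$ and $\rho>0$. If $\|Y(m)\|\le\epsilon_0\rho$ and $\|\dot Y-JY-\rho Y_0\|\le\epsilon_0(\|Y\|+\rho)$ on $[m,m+1]$, then $Q(Y(m+1))\ge\rho^2$.

c) If the hypothesis of a) holds on $[t_0,T]$, then

$$\int_{t_0}^T\|Y\|\le C\Big(\|Y(t_0)\|+\|Y(T)\|+\int_{t_0}^T(\|\pi Y\|+\phi)\Big).$$

*Proof:* The symmetric matrix $\sigma I+A+B/\sigma+H$ is positive definite for large $\sigma$. For small $\sigma>0$, its quadratic form is negative at some consensus vector. It therefore has a null vector $z\ne0$ for some $\sigma>0$. The functional $\psi(x,v)=\langle z,x-\beta v/\sigma\rangle$ satisfies $\psi\circ J=\sigma\psi$. Choose $i_*$ with $z_{i_*}\ne0$, and let the nonzero block of $h$ be $z_{i_*}/\|z_{i_*}\|$. Then $\psi$ is nonzero at both vectors

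$$Y_1=\int_0^1e^{tJ}Y_0\,dt,\qquad Y_0\in\{\hat h,J\hat h\}.$$

Choose $\gamma\in(0,\sigma)$ that is not the real part of an eigenvalue of $J$. Split $\mathcal X=\mathcal X_+\oplus\mathcal X_-$ according to real parts above and below $\gamma$. Lyapunov's equation gives positive definite forms $Q_\pm$ on $\mathcal X_\pm$ whose derivatives along $J-\gamma I$ are $\pm\|\cdot\|^2$. For $N\ge4$, put $Q(Y)=NQ_+(Y_+)-4Q_-(Y_-)$. Its derivative along $J$ is at least $2\gamma Q(Y)+2\|Y\|^2$.

Since $J-\sigma I$ is invertible on $\mathcal X_-$, the functional $\psi$ vanishes there. Hence neither vector $Y_1$ lies in $\mathcal X_-$, and we can fix $N$ so that $Q(Y_1)\ge2$ for both. For small $\epsilon_0$, Young's inequality gives a). In b), Grönwall's inequality gives $Y(m+1)=\rho Y_1+O(\epsilon_0\rho)$, which proves the claim for small $\epsilon_0$.

For c), we first show that $J$ has no eigenvalue $\mathrm i\vartheta$ with real $\vartheta\ne0$. An eigenvector would have $x\ne0$ and

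$$-Hx=Ax+\mathrm i(\vartheta I-B/\vartheta)x.\tag{18}$$

If $|\vartheta|>L_f$, diagonalizing $L$ shows that the right side has norm greater than $L_f\|x\|$, a contradiction. Suppose $|\vartheta|\le L_f$. Multiplying (18) by $x^*$ and taking imaginary parts gives $x^*Bx=\vartheta^2\|x\|^2$, so $Kx\ne0$. This identity and (18) give

$$\begin{aligned}\|Hx\|^2-L_f^2\|x\|^2&=x^*\big[A^2-B+\vartheta^{-2}B(B-L_f^2I)\big]x\\&\ge x^*(A^2-L_f^2K)x>0,\end{aligned}$$

since the positive eigenvalues of $B$ exceed $L_f^2\ge\vartheta^2$. This is again a contradiction.

Moreover, if $J(x,v)=0$ and $x_{i_*}=0$, then $Lx=0$, so $x=0$ and $v=0$. Thus $(J,\pi)$ has no unobservable mode on the imaginary axis. By pole placement, there is a linear map $E$ such that $J-E\pi$ has no eigenvalue on that axis. Write

$$\dot Y=(J-E\pi)Y+E\pi Y+(\dot Y-JY).$$

Solve the stable component forward from $t_0$ and the unstable component backward from $T$. Both kernels are integrable, which gives c) with an extra term $C\epsilon_0\int\|Y\|$ on the right. This term is absorbed when $\epsilon_0$ is small. ■

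**4) A criterion for the large probes to stop.**

**Lemma 3:** Almost surely, the following implication holds. If $s_{i,m}\to0$ for all $i$, and

$$\int_0^N\|\dot x\|\le\Lambda\Big(1+\sum_{m<N}u_m\Big)\qquad\text{for all integers }N\ge1\tag{19}$$

with some finite $\Lambda$, then only finitely many large probes occur.

*Proof:* Put $Z_m=\sum_i\chi_{i,m}r_{i,m}\|\xi_{i,m}\|$. Then

$$u_m\le Ce^{-b_0m}(1+\|\xi_m\|)+Z_m,\tag{20}$$

and the first term is a.s. summable. Since $e^{rt}\le1+re^t$ for $r\in[0,1]$, we have $\mathbb E[e^{Z_m}\mid\mathcal F_m]\le\exp(C\sum_is_{i,m}r_{i,m})$. Hence

$$\exp\sum_{m<N}\Big(Z_m-C\sum_is_{i,m}r_{i,m}\Big)$$

is a nonnegative supermartingale, and so it is a.s. bounded. Now (19) implies

$$\sum_{m\le N}\sum_is_{i,m}\le\Lambda\Big(1+\sum_{m<N}\sum_is_{i,m}r_{i,m}\Big).$$

Because $r_{i,m}\le\sqrt{s_{i,m}}\to0$, the left side is bounded in $N$. Apply (P1). ■

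### B. Proof of Theorem 1

**1) Absence of Zeno behavior.** Fix the draws and a time $T$. The input $d$ is bounded on $[0,T]$, since $r_{i,m}\le1$. The right side of (2) grows at most linearly in $\sup_{t'\le t}\|X(t')\|$. Grönwall's inequality therefore bounds $\|X\|$ and $\|\dot x\|$ by some $\Lambda$ on the part of $[0,T]$ where the solution is defined. By (3), consecutive events of agent $i$ in this interval are at least $a_ie^{-b_iT}/\Lambda$ apart. Thus events cannot accumulate, and the solution extends to $T$.

**2) First-order stationarity.** Put $R_N=\int_0^N\|d\|^2$, which has finite expectation. By (13), $W\ge nf^\star$. Integrating (14) and using (11) and (12) gives

$$1+\int_0^N(D+\|\dot x\|^2)\le C_0(1+R_N),\tag{21}$$

where the deterministic constant $C_0$ depends on the initial state. In particular, $S_{i,N}\le C_0(1+R_N)$. By (4) and (5),

$$\mathbb E[\|d_i(m)\|^2\mid\mathcal F_m]\le2p\Big(a_0^2e^{-2b_0m}+\frac{s_{i,m}^2}{S_{i,m}}\Big),\qquad\sum_{m\le N}\frac{s_{i,m}^2}{S_{i,m}}\le\ln S_{i,N}.$$

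Jensen's inequality yields $\mathbb ER_N\le C+2np\ln\big(C_0(1+\mathbb ER_N)\big)$. Therefore $\sup_N\mathbb ER_N<\infty$, and (21) gives $\mathbb E\int_0^\infty(D+u^2)<\infty$.

By (12), both $D$ and $\dot D$ are a.s. integrable. Hence $D\to0$ and $\sum_mD(m)<\infty$. Also $u\to0$, since $d$ is square integrable and constant on unit intervals. This proves (7), and shows that a.s.

$$\zeta\to0,\qquad\dot x\to0,\qquad\sum_m\|\zeta(m)\|^2<\infty,\qquad\sup_{i,m}S_{i,m}<\infty.\tag{22}$$

By (13) and (14), $W$ and $f(x^\circ)$ converge. Since $x^\circ-\bar x\to0$, the trajectory $\bar x$ is bounded if $f$ is coercive.

**3) Second-order stationarity.** We prove the following claim.

*Claim:* For each $H\in\mathcal H$, there is $\epsilon=\epsilon(H)>0$ with this property. Let $\mathcal S\subset\mathbb R^p$ be nonempty, let $\eta>0$, and suppose that

$$\|\nabla^2f_i(y)-H_i\|\le\epsilon\qquad\text{for all $i$ whenever }\operatorname{dist}(y,\mathcal S)\le4\eta.\tag{23}$$

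Then a.s. $\bar x(t)\notin\mathcal S$ for all large $t$.

Take the objects of Lemma 2 and $\epsilon\le\min\{1,\epsilon_0\}$. We fix $\epsilon$ in Step 2. The constants $C$ below do not depend on $\epsilon,\mathcal S,\eta$. Put $\varrho(t)=\max_i\operatorname{dist}(x_i(t),\mathcal S)$. Since $\dot\zeta=\Phi'(X)(\zeta+\omega)$, we have

$$\|\Phi'(X)-J\|\le\epsilon,\qquad\|\dot\zeta-J\zeta\|\le\epsilon\|\zeta\|+Cu\qquad\text{when }\varrho\le4\eta.\tag{24}$$

*Step 1: There is a constant $M$, independent of $\epsilon,\mathcal S,\eta$, such that a.s. only finitely many of the events*

$$\mathcal C_m=\{\varrho(m)\le3\eta,\ Q(\zeta(m))\ge Me^{-2b_0m}\}$$

*occur.*

Condition on $\mathcal F_m$. Consider the auxiliary trajectory that continues from time $m$ with the same Gaussian draws and triggering law, but with all large probes suppressed. By Markov's inequality, with probability at least $3/4$ we have $\sum_{l\ge m}e^{-b_0(l-m)}\|\xi_l\|\le C$. On this event, the auxiliary trajectory satisfies

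$$\int_m^\infty u\le Ce^{-b_0m},\qquad\int_m^\infty u^2\le Ce^{-2b_0m}.$$

Let $\theta>0$, and suppose that $\mathcal C_m$ holds, $\|\zeta(m)\|<\theta$, and $\sum_is_{i,m}\le1/8$. Let $T$ be the first time after $m$ at which the auxiliary trajectory has $\varrho=4\eta$ or $\|\zeta\|=\theta$. For a sufficiently large $M$, Lemma 2a) and (24) give, up to time $T$,

$$Q(\zeta(t))\ge e^{2\gamma(t-m)}e^{-2b_0m}+\int_m^te^{2\gamma(t-t')}\|\zeta(t')\|^2dt'.$$

The first term shows that $T<\infty$. The second term and the Cauchy–Schwarz inequality give

$$\int_m^T\|\zeta\|\le\sqrt{Q(\zeta(T))/(2\gamma)}\le C\theta.$$

Thus $\sum_i\int_m^T\|\dot x_i\|\le C(\theta+e^{-b_0m})$. Fix $\theta$ so small that this is less than $\min\{\eta,1/8\}$ for all large $m$. Then $\varrho(T)<4\eta$, so $\|\zeta(T)\|=\theta$. Moreover, the auxiliary values $s_{i,l}$ with $m\le l\le T$ sum to at most $1/4$.

The auxiliary trajectory is independent of the variables $U_{i,l}$, $l\ge m$. By a union bound, with conditional probability at least $3/4$, none of these variables with $l\le T$ falls below its auxiliary value $s_{i,l}$. In that case, induction on $l$ shows that the actual and auxiliary trajectories agree up to $T$. Under the three conditions imposed at time $m$, we conclude that

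$$\mathbb P\Big(\sup_{t\ge m}\|\zeta(t)\|\ge\theta\ \Big|\ \mathcal F_m\Big)\ge\frac9{16}.$$

By (22) and (P2), the left side tends to zero a.s. The conditions on $\zeta(m)$ and $s_{i,m}$ hold for all large $m$, so $\mathcal C_m$ must eventually fail.

*Step 2: Write $s_m=s_{i_*,m}$ and $r_m=r_{i_*,m}$. For a suitable $\epsilon$,*

$$\sum_ms_m1\{\varrho(m)\le2\eta\}<\infty\quad\text{a.s.}\tag{25}$$

Define the $\mathcal F_m$-measurable event

$$\mathcal B_m=\big\{\varrho(m)\le2\eta,\ \ \max_is_{i,m}\le\tfrac12,\ \ \|\zeta(m)\|+e^{-b_0m}\le\epsilon r_m\big\}.$$

Its second condition fails only finitely often. Whenever its third condition fails,

$$s_m=S_{i_*,m}r_m^2\le\epsilon^{-2}S_{i_*,m}\big(\|\zeta(m)\|+e^{-b_0m}\big)^2,$$

and the right side is summable by (22). It therefore suffices to prove $\sum_ms_m1\{\mathcal B_m\}<\infty$.

Let $\mathcal A_m$ be the event that $\mathcal B_m$ holds, agent $i_*$ alone makes a large probe at time $m$, and $\|\xi_m-h\|\le\epsilon$. For some $c_\epsilon>0$,

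$$\mathbb P(\mathcal A_m\mid\mathcal F_m)\ge c_\epsilon s_m1\{\mathcal B_m\}.$$

On $\mathcal A_m$, we have $\|\omega-r_m\hat h\|\le C\epsilon r_m$ on $[m,m+1)$. For large $m$, also $\varrho\le3\eta$ on $[m,m+1]$, because $\dot x\to0$. Consequently,

$$\|\dot\zeta-J\zeta-r_mJ\hat h\|\le\epsilon\|\zeta\|+C\epsilon r_m.$$

Fix $\epsilon$ with $C\epsilon\le\epsilon_0$ and $\epsilon^2M\le1$. Lemma 2b) then gives $Q(\zeta(m+1))\ge r_m^2\ge Me^{-2b_0m}$, so $\mathcal C_{m+1}$ occurs. By Step 1, only finitely many $\mathcal A_m$ occur, and (P1) proves (25).

*Step 3: Almost surely, if $\bar x(t)\in\mathcal S$ at arbitrarily large times, then all agents converge to a common point within $\eta$ of $\mathcal S$, and the large probes stop.*

Put $\delta_m=\operatorname{dist}(x_{i_*}(m),\mathcal S)$. By (7) and (22), we have $\liminf\delta_m=0$ and $\varrho(m)-\delta_m\to0$. For large $m$, we also have $\delta_m\le\delta_{m-1}+s_m$, and $\delta_{m-1}\le\eta$ implies $\varrho(m)\le2\eta$.

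Choose a large $m_0$ such that $\delta_{m_0}\le\eta/2$ and the tail of (25) beyond $m_0$ is at most $\eta/2$. By induction, $\delta_m\le\eta$ for all $m\ge m_0$, and every later $s_m$ is counted in (25). Hence $\int_0^\infty\|\dot x_{i_*}\|<\infty$. Thus $x_{i_*}$ converges, and by (7) all agents have the same limit.

Now (24) holds from some time onward. Apply Lemma 2c) to the bounded curve $\zeta$, using $\|\pi\zeta\|\le\|\dot x_{i_*}\|+Cu$. Together with (11), this gives (19). Lemma 3 shows that the large probes stop.

*Step 4: The outcome of Step 3 has probability zero.*

Fix an integer $m_0$ and a closed ball $\mathbb B$ with radius $\eta$ and rational center that lies within distance $4\eta$ of $\mathcal S$. Let $\mathcal E$ be the event that $\zeta$ is bounded and that, from time $m_0$ onward, all $x_i$ lie in $\mathbb B$ and no large probe occurs. Up to a null set, countably many such events cover the outcome of Step 3. On $\mathcal E$, the state $X$ is bounded, by (10).

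Fix $m\ge m_0$, and fix all draws except the standard Gaussian scalar $\lambda=\langle\xi_m,h\rangle$. Suppose that two values $\lambda>\lambda'$ both produce $\mathcal E$. Let $Y$ be the difference of the two states, and put $\rho=a_0e^{-b_0m}(\lambda-\lambda')$. Then $Y(m)=0$.

The two probing inputs differ by $\rho h$ on $[m,m+1)$ and agree afterward. The triggering times may differ, but both errors obey (11). By (23) and the convexity of $\mathbb B$,

$$\big\|\dot Y-JY-\rho\hat h\,1\{t<m+1\}\big\|\le\epsilon\|Y\|+Ce^{-b_0t},\qquad t\ge m.$$

If $\lambda-\lambda'$ exceeds a sufficiently large constant $R$, independent of $m$, then Lemma 2b) gives $Q(Y(m+1))\ge\rho^2$. Lemma 2a) then gives

$$Q(Y(t))\ge e^{2\gamma(t-m-1)}\big(\rho^2-Ce^{-2b_0m}\big)\to\infty.$$

This contradicts the boundedness of $Y$. Hence the values of $\lambda$ that produce $\mathcal E$ lie in an interval of length $R$. By Fubini's theorem,

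$$\mathbb P(\mathcal E\mid\mathcal F_m)\le\mathbb P(|\lambda|\le R/2)<1\qquad\text{for all }m\ge m_0.$$

By (P2), the left side tends to $1\{\mathcal E\}$. Thus $\mathbb P(\mathcal E)=0$, and the Claim is proved.

**4) Conclusion.** Let $\lambda_{\min}(\nabla^2f(y))<0$. By continuity, the Claim applies with $H_i=\nabla^2f_i(y)$ and a small open ball $\mathcal S$ around $y$. Countably many such balls cover all these points $y$. Almost surely, therefore, none of them is a limit point of $\bar x$. Together with (7), this proves the first assertion of part 3). If $f$ is coercive, then $\bar x$ is bounded, and (8) follows.

Suppose instead that the Hessians are uniformly continuous. Cover $\mathcal H$ by countably many open balls with centers $H\in\mathcal H$ and radii $\epsilon(H)/2$. For each center, the set

$$\mathcal S_H=\{y:\|\nabla^2F(\mathbf 1\otimes y)-H\|<\epsilon(H)/2\}$$

is empty or satisfies (23) for some $\eta>0$. If (8) fails, then $\nabla^2F(\mathbf 1\otimes\bar x(t))$ has a limit point in $\mathcal H$. Hence $\bar x$ visits one of the sets $\mathcal S_H$ at arbitrarily large times. By the Claim, this has probability zero. ■

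### C. Proof of Theorem 2

Work on the event of probability one where the conclusions of Appendix B and Lemma 3 hold. Let $f_\infty=\lim f(x^\circ(t))$. For some $\nu>0$ and all large $t$,

$$0\le2\nu\big(f(x^\circ)-f_\infty\big)\le\|\nabla f(x^\circ)\|^2\le CD.\tag{26}$$

The last inequality follows from (11) and (12). In case a), the others hold because $\nabla f(x^\circ)\to0$ forces $f_\infty=f^\star$. In case b), the limit set of $x^\circ$ is compact and consists of second-order stationary points with value $f_\infty$. Finitely many neighborhoods from Assumption 3b) cover it, and we take the least of their constants.

By (13), (14), and (26), the function $\widetilde W=W-nf_\infty$ eventually satisfies

$$cD\le\widetilde W\le C(1+1/\nu)D,\qquad\dot{\widetilde W}\le-2\mu\widetilde W+Cu^2,$$

where $\mu=c\nu/(1+\nu)$. Integrating, taking square roots, and using (11) and (12), we obtain

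$$\sup_{[m,m+1)}\|\dot x\|\le\Lambda\Big(e^{-\mu m}+\sum_{l\le m}e^{-\mu(m-l)}u_l\Big).\tag{27}$$

Summation gives (19), so the large probes stop by Lemma 3. By (20), $u_l\le\Lambda e^{-b_0l}(1+\|\xi_l\|)$ for all $l$.

Almost surely, $\|\xi_l\|\le l$ for all large $l$. Thus (27) gives $\|\dot x(t)\|=O(e^{-\mu't})$ for every $\mu'<\min\{\mu,b_0\}$. Integration and (7) prove (9). The limit is second-order stationary, so Assumption 3 makes it a global or local minimizer, respectively. In case b), we may now repeat the argument with the constant $\nu$ at $x_\infty$.

Finally, let $b_0=\dots=b_n<\mu$. By (3) and (27), the number of broadcasts of agent $i$ in $[m,m+1)$ is at most

$$1+\frac{e^{b_0(m+1)}}{a_i}\int_m^{m+1}\|\dot x_i\|\le1+\Lambda\sum_{l\le m}e^{-(\mu-b_0)(m-l)}(1+\|\xi_l\|).$$

By the strong law of large numbers, the sum over $m\le T$ is $O(T)$. ■

### D. Proof of Proposition 1

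Sufficiency follows from parts 1) and 2) of Appendix B with $R_N=0$. In both counterexamples, we use that (3) bounds $\int_0^\infty\|e\|$ independently of the initial state.

**1)** Let $a=\alpha\lambda_2\le L_f$ and $p=1$. First take $f_i(y)=-ay^2/2$ for all $i$. Let $v(0)=0$, and let $x(0)$ be a large multiple of a unit eigenvector of $L$ for $\lambda_2$. Then $\bar x\equiv0$. Extend this vector to an orthonormal eigenbasis, and denote coordinates by superscripts. For $k\ge2$,

$$\dot x^k=-(\alpha\lambda_k-a)x^k-\beta v^k-\alpha\lambda_ke^k,\qquad\dot v^k=\beta\lambda_k(x^k+e^k).$$

The quantities $N_k=(\lambda_k|x^k|^2+|v^k|^2)^{1/2}$ satisfy $\dot N_k\le C\|e\|$ and $|\dot N_2|\le C\|e\|$. Hence the trajectory is bounded, and $N_2$ stays away from zero.

Suppose that $G\to0$. Then $x^k\to0$ and $\dot v^k\to0$. Integrating the first equation over $[t,t+1]$ gives $v^k\to0$, contradicting the bound on $N_2$. Finally, modify the costs outside an interval containing all the $x_i(t)$, so that they are coercive and $C^2$ with $|f_i''|\le a$. The trajectory is unchanged, and Assumption 2 holds.

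**2)** Form a matrix whose columns are an orthonormal basis of the eigenspace of $L$ for $\lambda_2$, and call its rows $\phi_i\in\mathbb R^k$. The projector onto this eigenspace is invariant under graph automorphisms, so the rows have equal norms. Rescale them to unit norm. They satisfy $\sum_i\phi_i=0$ and $\sum_jL_{ij}\phi_j=\lambda_2\phi_i$.

Put $\ell=\beta\sqrt{\lambda_2}\le L_f$, and let $f_i(y,z)=\ell y\langle\phi_i,z\rangle$ on $\mathbb R\times\mathbb R^k$. Then $f\equiv0$, and Assumption 2 holds. Let $\bar y$ be the first coordinate of $\bar x$. Let $x_\phi$ be the average over $i$ of $\langle(0,\phi_i),x_i\rangle$, and define $v_\phi,e_\phi$ likewise. From (2), $\dot{\bar y}=-\ell x_\phi$ and $\dot v_\phi=\beta\lambda_2(x_\phi+e_\phi)$. Therefore $I=\beta v_\phi+\ell\bar y$ satisfies

$$\dot I=\ell^2e_\phi,\qquad\dot x_\phi=-\alpha\lambda_2(x_\phi+e_\phi)-I.$$

For large $\bar y(0)$ and $v(0)=0$, the function $I$ has a nonzero limit, and hence so does $x_\phi$. But $G\to0$ would force $x_\phi\to0$, because $\sum_i\phi_i=0$. ■
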